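# Acceleration of proximal Adam for regularized least squares and of proximal Nadam for convex composite optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Proximal Adam minimizes $\Phi=f+h$ by averaging gradients of the smooth term $f$ and then applying a weighted proximal map of the convex term $h$. The correction made by this map is never stored in the momentum. We show that, with exact gradients and a warm-up schedule, this design can nevertheless be accelerated. Let $f$ be $L$-smooth, let $\Phi$ have quadratic growth with constant $\mu\le L$, and let $\varepsilon$ be Adam's stabilizer.

For convex quadratic $f$, take steps $\alpha_t=\eta(1-\beta_1^{t+1})/(1-\beta_1)$ with $\eta L/\varepsilon$ fixed in $(0,2)$. The otherwise unmodified method then reaches accuracy $\tau$ in $O(\sqrt{L/\mu}\log(1/\tau))$ iterations. This requires $1-\beta_1$ to be a small multiple of $\sqrt{\mu/L}$, $\beta_2\ge\beta_1$, and $\varepsilon$ at least of order $(L/\mu)^{1/4}$ times an initial gradient scale. The threshold $2$ is sharp as $\beta_1\to1$: above it, the method can cycle on a projection problem in $\mathbb R^5$.

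For general smooth convex $f$, a Nesterov correction of the first moment gives an accelerated linear rate for every $\varepsilon>0$ and $\beta_2\ge\beta_1$, with $L/\mu$ multiplied by an explicit metric condition number. Without quadratic growth, it gives an $O(1/N^2)$ last-iterate bound for $N\le1/(1-\beta_1)$ when the initial sublevel set is bounded.

**Keywords:** Proximal Adam, Acceleration, Composite optimization, Quadratic growth, Zames–Falb multiplier

**MSC Classification:** 90C25, 65K10, 93D05

## 1 Introduction

Many estimation and imaging tasks lead to the problem
$$\min_{x\in\mathbb R^d}\ \Phi(x)=f(x)+h(x),$$
where $f$ is convex and $L$-smooth, and $h$ is convex, proper, and lower semicontinuous. In the Lasso and in total variation restoration, $f$ is a least-squares term. If $\Phi$ grows quadratically with constant $\mu$, the proximal gradient method reaches accuracy $\tau$ in $O((L/\mu)\log(1/\tau))$ iterations. Accelerated methods [1, 2], restarted if necessary, replace $L/\mu$ by its square root, which is the optimal order [3]. These methods, like the inertial method of [4], extrapolate or average the *iterates*. The effect of the proximal map therefore enters their momentum.

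Adam [5] stores an average of *gradients*. Its proximal version takes an Adam step and applies the proximal map afterwards. Yun, Lozano, and Yang [6] prove stationarity with decaying momentum and steps at most $\varepsilon/(3L)$. Zhu and Huang [7] prove linear convergence under a proximal Polyak–Łojasiewicz (PL) inequality, with contraction factor $1-O(\mu/L)$ at best. Without their alignment and coherence assumptions, the metric bound $\varepsilon$ permits only steps of size $O(\varepsilon(1-\beta_1)/L)$. They leave accelerated schedules open. Acceleration calls for steps of order $\varepsilon/(L(1-\beta_1))$, far outside these ranges.

Nearby acceleration results do not settle the question. Dereich, Jentzen, and Riekert [8] obtain Polyak's rate [9] for Adam, locally and for smooth objectives. Yu, Chen, and Xu [10] accelerate different, Adam-inspired recursions on smooth problems. The constrained adaptive methods of Ene, Nguyen, and Vladu [11] accelerate by averaging iterates. On the negative side, Goujaud, Taylor, and Dieuleveut [12] show that constant-parameter heavy-ball momentum is not accelerated on general smooth strongly convex functions. Quadratic $f$ is thus the natural class for unmodified Adam.

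We prove three results.

1. For convex quadratic $f$, any convex $h$, and quadratic growth, proximal Adam with warm-up is globally accelerated when its metric varies slowly (Theorem 1). Large $\varepsilon$ and $\beta_2\ge\beta_1$ guarantee this. For any $\varepsilon$, bounded gradients and $\beta_2$ close to one give an accelerated rate with a larger prefactor (Corollary 1).
2. The step-size condition $\eta L/\varepsilon<2$ is sharp as $\beta_1\to1$ (Theorem 2). It is half of the limiting stability range of the unconstrained heavy-ball method.
3. For every smooth convex $f$, a Nesterov correction gives accelerated rates with the actual Adam metric when $\beta_2\ge\beta_1$ and $\eta\le\varepsilon/(2L)$ (Theorems 3 and 4). Neither slow variation nor bounded gradients is assumed.

The first proof uses a multiplier in the class of Zames and Falb [13], a tool brought to optimization by Lessard, Recht, and Packard [14]. The main task is to construct one with exactly the required phase on a whole frequency band. The cycle adapts the roots-of-unity idea of [12]. The third proof combines a metric-weighted kinetic energy, as in Barakat and Bianchi [15], with the idea of Hessian-driven damping [16].

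Section 2 fixes the setting. Section 3 treats quadratic $f$, and Section 4 treats general convex $f$. Section 5 gives applications, and Section 6 concludes.

## 2 Preliminaries

### 2.1 Standing assumption and PL geometry

**Assumption 1.** The function $f:\mathbb R^d\to\mathbb R$ is convex with $L$-Lipschitz gradient. The function $h$ is convex, proper, and lower semicontinuous. The set $X^*$ of minimizers of $\Phi$ is nonempty.

This assumption holds throughout. Write $\Phi^*=\min\Phi$. We use the standard inequality
$$f(y)\ge f(x)+\langle\nabla f(x),y-x\rangle+\tfrac1{2L}\|\nabla f(y)-\nabla f(x)\|^2.\tag{1}$$
For $x^*\in X^*$ we have $-\nabla f(x^*)\in\partial h(x^*)$, so (1) gives
$$\|\nabla f(x)-\nabla f(x^*)\|^2\le2L(\Phi(x)-\Phi^*).\tag{2}$$
In particular, $\nabla f$ is constant on $X^*$.

**Definition 1 (Quadratic growth).** The function $\Phi$ has *$\mu$-growth* on a set $\mathcal S$ if
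$$\Phi(x)-\Phi^*\ge\tfrac\mu2\operatorname{dist}(x,X^*)^2\qquad(x\in\mathcal S).$$

We take $0<\mu\le L$, decreasing $\mu$ if necessary. For convex $\Phi$, the proximal PL inequality $\frac12\operatorname{dist}(0,\partial\Phi(x))^2\ge\mu(\Phi(x)-\Phi^*)$ on a sublevel set implies $\mu$-growth on that set [17].

### 2.2 Algorithms

Write $\|x\|_D^2=\langle x,Dx\rangle$. For $D\succ0$, let $\operatorname{prox}^D_{\alpha h}(z)$ be the minimizer of $h+\frac1{2\alpha}\|\cdot-z\|_D^2$. Fix $\eta,\varepsilon>0$ and $\beta_1,\beta_2\in(0,1)$, and put
$$\gamma=1-\beta_1,\qquad g_t=\nabla f(x_t),\qquad \Xi_t=\Phi(x_t)-\Phi^*,\qquad R_0=\operatorname{dist}(x_0,X^*).$$
Starting from $u_{-1}=0$ and $\alpha_{-1}=0$, both algorithms have the form
$$
\begin{aligned}
u_t&=b_tu_{t-1}+\eta\tilde g_t,\qquad \alpha_t=b_t\alpha_{t-1}+\eta,\\
x_{t+1}&=\operatorname{prox}^{D_t}_{\alpha_th}\bigl(x_t-D_t^{-1}u_t\bigr).
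\end{aligned}\tag{3}
$$

**Proximal Adam** uses $b_t=\beta_1$ and $\tilde g_t=g_t$. Then $u_t/\alpha_t$ is the bias-corrected first moment. With the metric below, (3) is exactly the method of [7] with the warm-up schedule
$$\alpha_t=\eta\,\frac{1-\beta_1^{t+1}}{1-\beta_1}.$$

**Proximal Nadam** uses $g_{-1}=g_0$ and
$$b_t=\min\Bigl\{\beta_1,\frac t{t+18}\Bigr\},\qquad \tilde g_t=g_t+b_t(g_t-g_{t-1}).$$
Up to the schedule and normalization, this is Dozat's momentum [18], written in the gradient-difference form of [19].

The **Adam metric** is $D_t=\operatorname{diag}(\sqrt{\hat v_{t+1}}+\varepsilon)$, where
$$\hat v_{t+1}=(1-\lambda_t)\hat v_t+\lambda_t\,g_t\odot g_t,\qquad \lambda_t=\frac{1-\beta_2}{1-\beta_2^{t+1}}.$$
This is the usual bias-corrected second moment. Since the powers of $\beta_2$ decrease,
$$1-\lambda_t=\beta_2\frac{\sum_{0\le j<t}\beta_2^j}{\sum_{0\le j\le t}\beta_2^j}\ge\beta_2\frac t{t+1}.\tag{4}$$
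The optimality condition for (3) is
$$D_t(x_{t+1}-x_t)+u_t+\alpha_tr_{t+1}=0,\qquad r_{t+1}\in\partial h(x_{t+1}).\tag{5}$$

## 3 Acceleration of proximal Adam for regularized least squares

In this section $f$ is quadratic with Hessian $A$, and we use proximal Adam with $\beta=\beta_1$. The starting point need not lie in $\operatorname{dom}h$. We first allow any symmetric matrices $D_t$ satisfying the following condition up to the time considered.

**Assumption 2.** We have $\underline mI\preceq D_t\preceq MI$ and $\eta L\le\Lambda\underline m$, where $\underline m>0$ and $0<\Lambda<2$.

Let $\delta_t$ be the least number such that $e^{-\delta_t}D_{t-1}\preceq D_t\preceq e^{\delta_t}D_{t-1}$. The *variation* over a time interval $[s,t]$ is $\sum_{s<j\le t}\delta_j$. We write $\mathcal V_N$ for the variation over $[0,N]$. In this section, $c$ and $C$ denote positive constants that depend only on $\Lambda$.

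### 3.1 A multiplier with prescribed phase

**Lemma 1 (Multiplier).** For every $\theta_0\in(0,\pi/2)$ there are numbers $\nu_k\ge0$, indexed by $k\in\mathbb Z\setminus\{0\}$, with
$$\nu_{-1}>0,\qquad\sum_k\nu_k<1,\qquad\sum_k|k|\nu_k<\infty,$$
such that, for $\Pi(z)=1-\sum_k\nu_kz^k$, the function
$$V(\theta)=\operatorname{Re}\bigl[(1-e^{i\theta})\Pi(e^{i\theta})\bigr]$$
is nonnegative and vanishes on $[-\theta_0,\theta_0]$.

*Proof.* For $k\ge0$ write $\ell=k+\frac12$. The functions $\sin\ell\theta$ form an orthogonal basis of $L^2(0,\pi)$, and
$$\int_0^\pi(-\cos\theta)_+\sin\ell\theta\,d\theta=\frac{\sin(\ell\pi/2)}{1-\ell^2}.$$
Each basis function is odd and is symmetric about $\pi$. Hence the uniformly convergent series with these coefficients equals $\frac\pi2(-\cos\theta)_+$ on $[-\pi/2,3\pi/2]$.

Put $\phi=\pi/2-\theta_0$. Averaging the series over $[\theta-\phi,\theta+\phi]$ gives
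$$W(\theta)=\sum_{k\ge0}\omega_k\sin\ell\theta,\qquad \omega_k=\frac{\sin(\ell\pi/2)}{1-\ell^2}\cdot\frac{\sin\ell\phi}{\ell\phi}=O(\ell^{-3}).$$
Thus $W\ge0$ on $[0,\pi]$, and $W=0$ on $[0,\theta_0]$. Moreover,
$$|\sin(\ell\pi/2)|=\frac1{\sqrt2},\qquad \sum_{k\ge1}\frac1{\ell^2-1}=\frac43=\frac1{1-(1/2)^2},$$
and $|\sin\ell\phi|<2\ell\sin(\phi/2)$ for $k\ge1$. It follows that
$$\kappa:=\tfrac13\Bigl(\omega_0-\sum_{k\ge1}|\omega_k|\Bigr)>0.$$

Set $p_0=\omega_0-\kappa$ and $p_{-1}=-\kappa$. For $k\ge1$ set $p_k=\min\{\omega_k,0\}$ and $p_{-1-k}=-\max\{\omega_k,0\}$. Then $p_k-p_{-1-k}=\omega_k$ for all $k\ge0$, and $p_0-\sum_{k\ne0}|p_k|=\kappa$. Take $\nu_k=-p_k/p_0$. Since $1-e^{i\theta}=-2i\sin(\theta/2)e^{i\theta/2}$, we obtain $V(\theta)=2\sin(\theta/2)W(\theta)/p_0$, which has the required properties. ∎

### 3.2 Energy estimates

*Centering* at $x^*\in X^*$ means translating $x^*$ to the origin, moving the linear part of $f$ into $h$, and dropping constants. The weights of the gradients in $u_t$ sum to $\alpha_t$, so centering preserves (5). Afterwards,
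$$\Phi-\Phi^*=\tfrac12\|\cdot\|_A^2+h,\qquad h\ge h(0)=0,\qquad u_t=\eta A\sigma_t,$$
where $\sigma_t=\sum_{j=0}^t\beta^{t-j}x_j$. Because $\nabla f$ is constant on $X^*$, the energy
$$\mathcal E_t=\min_{y\in X^*}\|x_t-y\|_{D_t}^2+\eta\|\sigma_t\|_A^2$$
does not depend on the center. Since $\eta A\preceq2D_0$, we have $\mathcal E_0\le3MR_0^2$.

**Lemma 2 (One step).** Let Assumption 2 hold, and center at the minimizer nearest to $x_t$ in the $D_t$-norm. Then
$$\|x_{t+1}\|_{D_t}^2\le3\mathcal E_t,\qquad \eta\|\sigma_{t+1}\|_A^2\le12\mathcal E_t,\qquad \eta\,\Xi_{t+1}\le5\mathcal E_t.$$
In particular, $\mathcal E_{t+1}\le15e^{\delta_{t+1}}\mathcal E_t$.

*Proof.* Since $\eta A\preceq2D_t$, the point $z=x_t-\eta D_t^{-1}A\sigma_t$ satisfies
$$\|z\|_{D_t}\le\|x_t\|_{D_t}+\sqrt{2\eta}\,\|\sigma_t\|_A\le\sqrt{3\mathcal E_t}.$$
The proximal map fixes $0$ and is nonexpansive in this norm, which gives the first bound. The second follows from $\sigma_{t+1}=\beta\sigma_t+x_{t+1}$ and $(1+\sqrt6)^2<12$. Comparing the proximal objective at $x_{t+1}$ and at $0$ gives $\alpha_th(x_{t+1})\le\frac32\mathcal E_t$. Since $\alpha_t\ge\eta$ and $\frac\eta2\|x_{t+1}\|_A^2\le3\mathcal E_t$, the third bound follows. ∎

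The next lemma is the central estimate. Its constants depend neither on $\gamma$ nor on the length of the interval.

**Lemma 3 (Interval estimate).** Let Assumption 2 hold. There are positive constants $\gamma_*,\delta_*,t_*$ and $C_1\ge1$, depending only on $\Lambda$, with $\gamma_*t_*\le1$ and the following property. Suppose that $\gamma\le\gamma_*$, $t_0\ge t_*$, and the variation over $[t_0,t_0+T]$ is at most $\delta_*$.

(a) We have $\mathcal E_{t_0+T}\le C_1\mathcal E_{t_0}$.

(b) Suppose also that $t_0\ge1/\gamma$ and $\gamma^2\le\eta\mu/M$, and that $\Phi$ has $\mu$-growth on a convex set containing $X^*$ and $x_{t_0+1},\dots,x_{t_0+T}$. Then
$$\gamma\sum_{t=1}^T\mathcal E_{t_0+t}\le C_1\mathcal E_{t_0}.$$

*Proof.* Choose $\theta_0\in(0,\pi/2)$ with $2(1-\cos\theta_0)>\Lambda$, and apply Lemma 1. Put
$$\chi=1-\sum_k\nu_k,\qquad\bar\nu=\sum_k|k|\nu_k,\qquad t_*=\lceil4\bar\nu/\chi\rceil.$$
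Choose $\gamma_*\le\min\{1/9,1/t_*\}$ such that $2(1-\gamma_*)(1-\cos\theta_0)>\Lambda$. We fix $\delta_*\le1$ in Step 5. The constants before that point do not depend on it.

Center at the minimizer nearest to $x_{t_0}$ in the $D_{t_0}$-norm. Change variables linearly so that $D_{t_0}=I$, and relabel time $t_0$ as $0$. Write $B=\eta A$, $\Delta_t=D_t-D_{t-1}$, and $a_t$ for the step size that produces $x_t$. Then
$$D_{t-1}(x_t-x_{t-1})+B\sigma_{t-1}+a_tr_t=0\qquad(1\le t\le T),\tag{6}$$
with $0\preceq B\preceq\Lambda I$ and $\sum_{t=1}^T\|\Delta_t\|\le e^{\delta_*}-1\le2\delta_*$. For all $t\ge1$, the warm-up schedule satisfies
$$\tfrac\eta2\min\{t_0,1/\gamma\}\le a_t\le\eta/\gamma,\qquad 0\le a_{t+1}-a_t\le\eta.\tag{7}$$
Finally, set
$$\mathcal E=\|x_0\|^2+\|\sigma_0\|_B^2,\qquad X^2=\max_{0\le t\le T}\bigl(\|x_t\|^2+\|\sigma_t\|_B^2\bigr).$$
Thus $\mathcal E$ is the energy at the start of the interval.

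**Step 1: extension beyond the interval.** Put $\xi_t=0$ for $t\le0$ and $\xi_t=x_t$ for $1\le t\le T$. For $t>T$, define $\xi_t$ by
$$\xi_t=\sum_k\nu_k\xi_{t+k}.\tag{8}$$
This is a contraction in $\ell^1$. Iterating it from zero shows that $\xi_t=\sum_{j=1}^Tp_{tj}x_j$, where $p_{tj}\ge0$, $\sum_jp_{tj}\le1$, and $\sum_tp_{tj}<\infty$. Hence $\|\xi_t\|\le X$, and the nonnegative sequence $h_t=h(\xi_t)$ is summable.

Let $\Pi$ act on sequences by $(\Pi\xi)_t=\xi_t-\sum_k\nu_k\xi_{t+k}$. Define
$$y=\Pi\xi,\qquad s_t=\sum_{j\le t}\beta^{t-j}\xi_j,\qquad F=\gamma\sum_{t\in\mathbb Z}\|s_t\|_B^2.$$
Then $y_t=0$ for $t>T$, and $\sigma_t=s_t+\beta^t\sigma_0$ for $0\le t\le T$. Pairing (6) with $y_t$ and summing gives $I_1+I_2+I_3+I_4=0$, where
$$
\begin{aligned}
I_1&=\sum_{t=1}^Ta_t\langle r_t,y_t\rangle,\\
I_2&=\sum_{t\in\mathbb Z}\langle\xi_t-\xi_{t-1}+Bs_{t-1},y_t\rangle,\\
I_3&=\sum_{j=1}^{T-1}\sum_{t>j}\langle\Delta_j(\xi_t-\xi_{t-1}),y_t\rangle,\\
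I_4&=-\langle x_0,y_1\rangle+\sum_{t\ge1}\beta^{t-1}\langle B\sigma_0,y_t\rangle.
\end{aligned}
$$

**Step 2: the nonsmooth term.** For $1\le t\le T$, convexity gives $\langle r_t,\xi_t\rangle\ge h_t$ and
$$\Psi_{t,k}:=h_{t+k}-h_t-\langle r_t,\xi_{t+k}-\xi_t\rangle\ge0.$$
Direct expansion shows that
$$\langle r_t,y_t\rangle=\chi\bigl(\langle r_t,\xi_t\rangle-h_t\bigr)+(\Pi h)_t+\sum_k\nu_k\Psi_{t,k}.$$
For $t>T$, Jensen's inequality in (8), together with $h(0)=0$, gives $(\Pi h)_t\le0$. Set $a_t=0$ for $t\le0$. By (7), $a_{j-k}\le a_j+\eta|k|$ and $\chi a_j\ge2\eta\bar\nu$ for $j\ge1$. Therefore
$$\sum_{t=1}^Ta_t(\Pi h)_t\ge\sum_{t\ge1}a_t(\Pi h)_t=\sum_{j\ge1}h_j\Bigl(a_j-\sum_k\nu_ka_{j-k}\Bigr)\ge\frac\chi2\sum_{j\ge1}a_jh_j.$$
Consequently $I_1\ge\frac\chi2P+\nu_{-1}P'$, where
$$P=\sum_{t=1}^Ta_t\langle r_t,x_t\rangle\ge0,\qquad P'=\sum_{t=1}^Ta_t\Psi_{t,-1}\ge0.$$

**Step 3: the linear term.** Write $z=e^{i\theta}$ and $\hat\xi=\sum_t\xi_tz^{-t}$. Integrals are over $[-\pi,\pi]$ with measure $d\theta/2\pi$. Define $J(\xi)=\int V\|\hat\xi\|^2\ge0$. Since $\hat\xi=(1-\beta z^{-1})\hat s$ and $z-\beta=\gamma-(1-z)$, Parseval's identity gives
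$$I_2=\int V\bigl(\|\hat\xi\|^2-\|\hat s\|_B^2\bigr)+\gamma\int\operatorname{Re}\Pi(z)\,\|\hat s\|_B^2.$$
Wherever $V\ne0$,
$$|1-\beta z^{-1}|^2\ge2(1-\gamma_*)(1-\cos\theta_0)>\Lambda,$$
so $\|\hat s\|_B^2\le(1-c)\|\hat\xi\|^2$ there. Also $\operatorname{Re}\Pi\ge\chi$. Hence $I_2\ge cJ(\xi)+\chi F$.

**Step 4: metric changes and initial data.** Fix $j$, and write $\xi=\xi'+\xi''$, where $\xi'$ is the part supported on $t>j$. We replace $\xi$ by $\xi'$ in the inner sum of $I_3$. This changes $\xi_t-\xi_{t-1}$ only at $t=j+1$, and $\sum_{t>j}\|(\Pi\xi'')_t\|\le\bar\nu X$. The error is therefore at most $C\|\Delta_j\|X^2$.

After the replacement, the inner sum equals $\int V\langle\Delta_j\hat\xi',\hat\xi'\rangle$, whose absolute value is at most $\|\Delta_j\|J(\xi')$. The Fourier coefficients of $V$ satisfy $\sum_k|k||V_k|<\infty$. The cross term in $J(\xi'+\xi'')$ is thus bounded by $CX^2$, and $J(\xi')\le J(\xi)+CX^2$. Summing over $j$,
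$$|I_3|\le2\delta_*\bigl(J(\xi)+CX^2\bigr).$$

For $I_4$, put $\zeta=\Pi s$. Then $y_t=\zeta_t-\beta\zeta_{t-1}$, so
$$\sum_{t\ge1}\beta^{t-1}y_t=-\beta\zeta_0+(1-\beta^2)\sum_{t\ge1}\beta^{t-1}\zeta_t.$$
Since $\|s_k\|\le|k|X$, we have $\|\zeta_0\|\le\bar\nu X$. By Cauchy–Schwarz and $|\Pi|\le2$, the last term has $B$-seminorm at most $\sqrt{8F}$. Also $\|y_1\|\le2X$. Hence $|I_4|\le C\sqrt{\mathcal E}(X+\sqrt F)$.

For small $\delta_*$, the term $cJ(\xi)$ in $I_2$ absorbs the corresponding term in $I_3$. The four estimates and Young's inequality then give
$$P+P'+F\le C\bigl(\delta_*X^2+\sqrt{\mathcal E}X+\mathcal E\bigr).\tag{9}$$

**Step 5: pointwise bound.** Let $2\le n\le T$. Pair (6) with
$$x_t+x_{t-1}=\sigma_t-\sigma_{t-2}+\gamma(\sigma_{t-1}+\sigma_{t-2})$$
and sum over $2\le t\le n$. The three terms of (6) contribute as follows.

- The first contributes at least $\|x_n\|^2-\|x_1\|^2-4\delta_*X^2$.
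- The second contributes at least $\langle B\sigma_{n-1},\sigma_n\rangle-\langle B\sigma_0,\sigma_1\rangle-\frac\gamma2\|\sigma_0\|_B^2$.
- The third contributes at least $-P'$, because
$$\langle r_t,x_t+x_{t-1}\rangle=2\langle r_t,x_t\rangle-h_t+h_{t-1}-\Psi_{t,-1}\ge-\Psi_{t,-1}.$$

Since $\beta\sigma_{n-1}=\sigma_n-x_n$, $B\preceq2I$, and $\beta\ge8/9$,
$$\langle B\sigma_{n-1},\sigma_n\rangle\ge\beta^{-1}\bigl(\tfrac14\|\sigma_n\|_B^2-\tfrac13\|x_n\|_B^2\bigr)\ge\tfrac14\|\sigma_n\|_B^2-\tfrac34\|x_n\|^2.$$
Lemma 2 bounds the quantities at times $0$ and $1$ by $C\mathcal E$. Maximizing over $n$ yields
$$\tfrac14X^2\le C\mathcal E+4\delta_*X^2+P'.$$
Insert (9) and fix $\delta_*$ small enough. We obtain
$$X^2+P+F\le C\mathcal E,\tag{10}$$
which proves (a).

**Step 6: summability.** Assume the hypotheses of (b). From $\sigma_t=s_t+\beta^t\sigma_0$ and (10),
$$\gamma\sum_{t=0}^T\|\sigma_t\|_B^2\le C\mathcal E.\tag{11}$$
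For $0\le t\le T$, the point $\bar x_t=\gamma s_t$ is a convex combination of $0,x_1,\dots,x_t$. By (7), $a_t\ge\eta/(2\gamma)$. Convexity therefore gives
$$\frac\eta\gamma\sum_{t=0}^Th(\bar x_t)\le\frac\eta\gamma\sum_{t=1}^Th_t\le2P.\tag{12}$$
In the present coordinates, $\mu$-growth and $\gamma^2\le\eta\mu/M$ imply
$$\operatorname{dist}(\bar x_t,X^*)^2\le\|s_t\|_B^2+2\eta\gamma^{-2}h(\bar x_t).$$
Thus
$$\gamma\sum_{t=0}^T\operatorname{dist}(\bar x_t,X^*)^2\le F+4P.\tag{13}$$

It remains to compare $x_t$ with $\bar x_{t-1}$. Define $\Theta_t(D)=\langle x_t,D\bar x_t\rangle-\frac12\|\bar x_t\|_D^2$. Using $\bar x_t-\bar x_{t-1}=\gamma(x_t-\bar x_{t-1})$ and (6),
$$
\begin{aligned}
\gamma\bigl(1-\tfrac\gamma2\bigr)\|x_t-\bar x_{t-1}\|_{D_{t-1}}^2
={}&\Theta_t(D_{t-1})-\Theta_{t-1}(D_{t-1})\\
&+\langle B\sigma_{t-1}+a_tr_t,\bar x_{t-1}\rangle.
\end{aligned}
$$
Sum over $1\le t\le T$. The $\Theta$ terms telescope up to the metric changes and total at most $CX^2$. The $B$ terms total at most $C\mathcal E$, by (10) and (11). Finally, $\langle r_t,\bar x_{t-1}\rangle\le\langle r_t,x_t\rangle+h(\bar x_{t-1})$, so the remaining terms total at most $3P$, by (12). Hence
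$$\gamma\sum_{t=1}^T\|x_t-\bar x_{t-1}\|^2\le C\mathcal E.$$
Together with (11) and (13), this proves (b). ∎

### 3.3 Accelerated linear convergence

**Theorem 1 (Acceleration for quadratic $f$).** For every $\Lambda\in(0,2)$ there are $c,C>0$ with the following property. Let $f$ be quadratic, and run (3) with $b_t=\beta_1$ and $\tilde g_t=g_t$. Let Assumption 2 hold for $t\le N$, and let $\Phi$ have $\mu$-growth on a convex set containing $X^*$ and $x_1,\dots,x_N$. If $\gamma\le\min\{c,\sqrt{\eta\mu/M}\}$, then
$$\underline m\operatorname{dist}(x_{N+1},X^*)^2+\eta\,\Xi_{N+1}\le CMR_0^2\exp\bigl(-c\gamma N+C\mathcal V_N\bigr).$$

*Proof.* We first show that, over any interval with variation $v$, the energy grows by a factor at most $Ce^{Cv}$. Use Lemma 2 for the steps before $t_*$. Afterwards, alternate between a longest stretch with variation at most $\delta_*$ and a single step. Each completed pair has variation greater than $\delta_*$, so there are at most $v/\delta_*$ pairs and one final stretch. Lemmas 2 and 3(a) give the claim.

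Now divide $[0,N]$ into blocks of length $n_0=\lceil eC_1^2/\gamma\rceil$ and a remainder. Consider a full block other than the first, with starting time $t_0$ and variation $v$.

If $v\le\delta_*$, Lemma 3(b) gives a time $t$ in the block with $\mathcal E_t\le C_1\mathcal E_{t_0}/(\gamma n_0)$. Lemma 3(a), applied from $t$, gives $\mathcal E_{t_0+n_0}\le e^{-1}\mathcal E_{t_0}$. If $v>\delta_*$, the factor $Ce^{Cv}$ is at most $e^{-1+C'v}$ for a larger constant $C'$.

Multiply these factors, using the first claim for the first block and the remainder. This gives $\mathcal E_N\le C\exp(-c\gamma N+C\mathcal V_N)\mathcal E_0$. Lemma 2 and $\mathcal E_0\le3MR_0^2$ complete the proof. ∎

**Corollary 1 (The Adam metric).** For every $\Lambda\in(0,2)$ there are $c',C'>0$ such that the following holds for proximal Adam with quadratic $f$, the Adam metric, and $\eta L\le\Lambda\varepsilon$.

(i) Suppose that $\|g_t\|_\infty\le G$ for all $t$, and put $M=\varepsilon+G$. Let $\Phi$ have $\mu$-growth on a convex set containing $X^*$ and the iterates. If
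$$\gamma\le\min\{c',\sqrt{\eta\mu/M}\},\qquad G\sqrt{1-\beta_2}\le c'\gamma\varepsilon,$$
then, for all $N\ge0$,
$$\Xi_{N+1}\le C'\frac{MR_0^2}{\eta}\exp\Bigl(-c'\gamma N+\frac{C'G^2}{\varepsilon^2\gamma}\Bigr).$$

(ii) Let $\Phi$ have $\mu$-growth on $\{x:\operatorname{dist}(x,X^*)\le C'R_0\}$. If $\beta_2\ge\beta_1$ and
$$\gamma\le\min\Bigl\{c',\sqrt{\frac{\eta\mu}{2\varepsilon}}\Bigr\},\qquad \varepsilon\ge\frac{C'(\|g_0\|_\infty+LR_0)}{\sqrt\gamma},$$
then, for all $N\ge0$ and with no assumption on later gradients,
$$\Xi_{N+1}\le C'\frac{\varepsilon R_0^2}\eta e^{-c'\gamma N}.$$

*Proof.* Let $c\le1\le C$ be constants for Theorem 1. If $\|g_t\|_\infty\le G$ for $t\le N$, then $|\sqrt{\hat v_{t+1}}-\sqrt{\hat v_t}|\le G\sqrt{\lambda_t}$ in each coordinate for $1\le t\le N$. By (4), $\lambda_t\le1-\beta_2+1/(t+1)$. Therefore
$$\mathcal V_N\le\frac G\varepsilon\bigl(N\sqrt{1-\beta_2}+2\sqrt N\bigr).$$
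If $G\sqrt{1-\beta_2}\le c\gamma\varepsilon/(4C)$, Young's inequality gives
$$-c\gamma N+C\mathcal V_N\le-\frac c2\gamma N+\frac{4C^2G^2}{c\,\varepsilon^2\gamma}.\tag{14}$$
This proves (i).

For (ii), put $C_2=\sqrt{2eC}$ and $G=(1+C_2)(\|g_0\|_\infty+LR_0)$. Take $C'\ge C_2^2$ so large that $G/\varepsilon\le c\sqrt\gamma/(4C)$. Suppose inductively that $\operatorname{dist}(x_t,X^*)\le C_2R_0$ for $t\le N$. Since $\nabla f$ is constant on $X^*$, we have $\|g_t\|_\infty\le G$ and $D_t\preceq2\varepsilon I$ for these $t$. As $1-\beta_2\le\gamma$, (14) applies, and its last term is at most $1$. Theorem 1 gives
$$\varepsilon\operatorname{dist}(x_{N+1},X^*)^2+\eta\,\Xi_{N+1}\le C_2^2\,\varepsilon R_0^2e^{-c\gamma N/2}.$$
This closes the induction and proves (ii). ∎

**Remark 1.** In (ii), take $\eta=\Lambda\varepsilon/L$ and $\gamma=\min\{c',\sqrt{\Lambda\mu/(2L)}\}$. For $\tau\le LR_0^2/2$, accuracy $\tau$ is reached in $O(\sqrt{L/\mu}\log(LR_0^2/\tau))$ iterations. The metric then stays within a factor $1+O(\sqrt\gamma)$ of $\varepsilon I$. Part (i) permits a metric far from scalar. Its iteration bound contains the additional term $O(G^2/(\varepsilon\gamma)^2)$, which does not depend on $\tau$.

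### 3.4 Sharpness of the step-size condition

**Theorem 2 (Cycles above the threshold).** For every $a_0>2$ there is $\gamma_0>0$ with the following property. Let $L,\varepsilon>0$ and $\beta_2\in(0,1)$ be arbitrary, and suppose that $|\eta L/\varepsilon-a_0|<\gamma_0$ and $\gamma<\gamma_0$. Then there are a polytope $\mathcal C\subset\mathbb R^5$ and points $x_0,x^\circ$ such that proximal Adam with the Adam metric, applied to
$$f(x)=\tfrac L2\|x-x^\circ\|^2,\qquad h=\iota_{\mathcal C},$$
has a nonconstant periodic sequence of iterates from $t=2$ onward. Here $\iota_{\mathcal C}$ is the indicator function. The data can be placed in an arbitrarily small ball.

*Proof.* Write $a=\eta L/\varepsilon$, and take $\gamma_0<a_0-2$.

**Step 1: a periodic orbit.** Choose $n=4j+2\ge6$ such that $2+2\sin(\pi/n)<a_0$. The angles $\theta_\pm=\pi/2\pm\pi/n$ are multiples of $2\pi/n$, and
$$\kappa_\pm=\frac{a_0}{2\sin(\theta_\pm/2)}-2\sin(\theta_\pm/2)>0.$$
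In $\mathbb C^2\cong\mathbb R^4$, define the $n$-periodic sequences
$$y_t^\pm=\frac{e^{it\theta_\pm}}{\sqrt{\kappa_\pm}},\qquad s_t^\pm=\frac{y_t^\pm}{1-\beta e^{-i\theta_\pm}},\qquad \rho_t=y_{t-1}-y_t-as_{t-1}.$$
Thus $s_t=\beta s_{t-1}+y_t$. At $(a,\beta)=(a_0,1)$ we have $\rho_t^\pm=i\kappa_\pm e^{-i\theta_\pm/2}y_t^\pm$. With $\ell=k+\frac12$, this gives
$$\langle\rho_t,y_{t+k}\rangle=\sin\ell\theta_++\sin\ell\theta_-=2\sin(\ell\pi/2)\cos(\ell\pi/n).$$
The value at $k=0$ is $\sqrt2\cos(\pi/(2n))$. The value at $k=n-1$ is its negative, and the values for $1\le k\le n-2$ have smaller modulus. By continuity, for small $\gamma_0$,
$$\langle\rho_t,y_{t+k}-y_t\rangle<0\qquad(1\le k\le n-1).\tag{15}$$

**Step 2: entering the orbit from zero momentum.** For $K\ge1$, set
$$x^\circ=(0,-K/2),\quad x_0=(s_0,-K),\quad x_1=(y_1,1),\quad x_t=(y_t,0)\ \ (t\ge2).$$
Let $\mathcal C$ be the convex hull of $x_1,\dots,x_{n+1}$. Along this sequence,
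$$\sum_{j=0}^t\beta^{t-j}(x_j-x^\circ)=(s_t,w_t),$$
where $w_0=-K/2$, $w_1\ge1$, and $w_t\ge K/2$ for $t\ge2$. Put $\tilde\rho_t=x_{t-1}-x_t-a(s_{t-1},w_{t-1})$.

For $t\ge2$, the first block of $\tilde\rho_t$ is $\rho_t$, and its last coordinate is at most $-1$. The first block of $\tilde\rho_1$ does not depend on $K$, and its last coordinate is $(a/2-1)K-1$. Fix $K$ large. By (15), there is $\kappa_0>0$ such that
$$\langle\tilde\rho_t,v-x_t\rangle\le-\kappa_0\tag{16}$$
for all $t\ge1$ and all $v\in\{x_1,\dots,x_{n+1}\}\setminus\{x_t\}$.

**Step 3: the adaptive metric.** Scale all the points by $\lambda>0$. Suppose that the algorithm has visited $\lambda x_0,\dots,\lambda x_{t-1}$. Then $\|D_{t-1}/\varepsilon-I\|=O(\lambda)$, uniformly in $t$. By (5), the next iterate is $\lambda x_t$ provided that
$$\bigl\langle\tilde\rho_t+(D_{t-1}/\varepsilon-I)(x_{t-1}-x_t),\,v-x_t\bigr\rangle\le0$$
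for the same points $v$. For small $\lambda$ this follows from (16). Induction completes the proof. ∎

**Remark 2.** The example has $\mu=L$. For $\beta_2\ge\beta_1$ and small $\gamma$ and $\lambda$, it meets every hypothesis of Corollary 1(ii) except the step-size condition. For $h=0$ and $D_t=\varepsilon I$, the stability range on quadratics is $\eta L/\varepsilon<2(1+\beta_1)$ [9]. Polyak's optimal parameters satisfy $(\eta L/\varepsilon,\beta_1)\to(4,1)$ as the condition number grows. They therefore fail to guarantee convergence of proximal Adam when tuned for a large condition number.

## 4 Acceleration of proximal Nadam for smooth convex losses

We now allow any $f$ in Assumption 1, and use proximal Nadam with the Adam metric.

**Assumption 3.** We have $x_0\in\operatorname{dom}h$, $\beta_2\ge\beta_1$, and $\eta\le\varepsilon/(2L)$.

By (4), $1-\lambda_t\ge b_t^2$, and hence $D_t\succeq b_tD_{t-1}$ for $t\ge1$. Define
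$$M=\varepsilon+\|g_0\|_\infty+2\sqrt{2L\Xi_0},\qquad d_t=x_{t+1}-x_t,\qquad q_t=D_td_t-\eta(g_{t+1}-g_t).$$
Starting from $K_0=S_0=0$, set
$$K_{t+1}=\frac1{2\eta}\|q_t\|_{D_t^{-1}}^2,\qquad S_{t+1}=b_tS_t+4K_{t+1}-\Xi_{t+1}.$$

### 4.1 Composite descent

**Lemma 4 (Descent and memory).** Under Assumption 3, for all $t\ge0$ we have $D_t\preceq MI$ and
$$\Xi_{t+1}+K_{t+1}\le\Xi_t+b_tK_t,\tag{17}$$
$$S_t\ge-\sqrt{2MK_t/\eta}\ \operatorname{dist}(x_t,X^*).\tag{18}$$

*Proof.* Subtract $b_t$ times (5) at time $t-1$ from (5) at time $t$. This gives
$$q_t-b_tq_{t-1}+\eta(g_{t+1}+r_{t+1})+b_t\alpha_{t-1}(r_{t+1}-r_t)=0.\tag{19}$$
Terms containing $b_0=0$ are omitted. Write $\|\cdot\|_*$ for the $D_t^{-1}$-norm. The inequality $D_t\succeq b_tD_{t-1}$ gives $b_t^2\|q_{t-1}\|_*^2\le2\eta b_tK_t$.

**Step 1: descent.** Pair (19) with $d_t=D_t^{-1}(q_t+\eta(g_{t+1}-g_t))$. Expanding the square and using Young's inequality,
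$$\langle q_t-b_tq_{t-1},d_t\rangle\ge\tfrac12\|q_t\|_*^2-\tfrac12b_t^2\|q_{t-1}\|_*^2-\tfrac12\eta^2\|g_{t+1}-g_t\|_*^2.$$
By (1) and the convexity of $h$,
$$\langle g_{t+1}+r_{t+1},d_t\rangle\ge\Xi_{t+1}-\Xi_t+\tfrac1{2L}\|g_{t+1}-g_t\|^2.$$
The last term of (19) contributes a nonnegative amount, because $\partial h$ is monotone. Since $D_t\succeq\varepsilon I$ and $\eta L\le\varepsilon$, we obtain (17). In particular, $\Xi_t\le\Xi_0$. By (2), $\|g_t-g_0\|\le2\sqrt{2L\Xi_0}$, so $D_t\preceq MI$.

**Step 2: memory.** Fix $x^*\in X^*$. Put $\Gamma_0=0$ and, for $t\ge1$,
$$H_t=h(x^*)-h(x_t)+\langle r_t,x_t-x^*\rangle\ge0,\qquad \Gamma_t=\langle q_{t-1},x_t-x^*\rangle+\alpha_{t-1}H_t.$$
Convexity gives
$$
\begin{aligned}
\langle g_{t+1}+r_{t+1},x_{t+1}-x^*\rangle&\ge\Xi_{t+1}+H_{t+1},\\
\langle r_{t+1}-r_t,x_{t+1}-x^*\rangle&\ge H_{t+1}-H_t.
\end{aligned}
$$
Pair (19) with $x_{t+1}-x^*$ and use $\alpha_t=\eta+b_t\alpha_{t-1}$. This yields
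$$\Gamma_{t+1}+\eta\,\Xi_{t+1}\le b_t\Gamma_t+b_t\langle q_{t-1},d_t\rangle.$$
The condition $\eta L\le\varepsilon/2$ implies $\|d_t\|_{D_t}\le2\|q_t\|_*$. The last term is therefore at most $2\eta(b_tK_t+K_{t+1})$. Induction gives $\Gamma_t/\eta+2K_t\le S_t$, and so
$$S_t\ge-\sqrt{2MK_t/\eta}\,\|x_t-x^*\|.$$
Since $S_t$ does not depend on $x^*$, (18) follows. ∎

### 4.2 Sublinear and linear rates

**Theorem 3 (Last-iterate rate).** Let Assumption 3 hold, and suppose that $\operatorname{dist}(x,X^*)\le R$ whenever $\Phi(x)\le\Phi(x_0)$. There is an absolute constant $C$ such that
$$\Xi_N\le C\Bigl(\frac{MR^2}{\eta N^2}+\frac{\Xi_0}{N^3}\Bigr)\qquad(1\le N\le1/\gamma).$$

*Proof.* Put $E_t=\Xi_t+K_t$, $Z=MR^2/\eta$, and $w_t=t+17$. For $t<N$ we have $b_t=t/w_{t+1}$. Multiply $E_{t+1}-5K_{t+1}=b_tS_t-S_{t+1}$ by $w_{t+1}^2$ and sum:
$$\sum_{t=1}^Nw_t^2(E_t-5K_t)=-w_N^2S_N-\sum_{t=1}^{N-1}(16t+289)S_t.$$
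By (18), $-S_t\le\sqrt{2ZK_t}$. Since $16t+289\le17w_t$, we have $-(16t+289)S_t\le w_t^2K_t+145Z$. Therefore
$$\sum_{t=1}^{N-1}w_t^2(E_t-6K_t)\le4w_N^2E_N+w_N^2\sqrt{2ZE_N}+145NZ.$$

Let $\pi_t=w_{t-1}^2w_t$, so that $\pi_{t+1}-\pi_t\le3w_t^2$. By (17), $E_{t+1}\le E_t-18K_t/w_{t+1}$. Hence
$$\pi_{t+1}E_{t+1}\le\pi_tE_t+3w_t^2(E_t-6K_t).$$
Summing over $1\le t<N$ and using $E_1\le\Xi_0$,
$$(\pi_N-12w_N^2)E_N\le\pi_1\Xi_0+3w_N^2\sqrt{2ZE_N}+435NZ.$$
Since $w_N\ge18$, the coefficient on the left is at least $\frac29w_N^3$. Young's inequality completes the proof. ∎

**Theorem 4 (Accelerated linear rate).** Let Assumption 3 hold, and let $\Phi$ have $\mu$-growth on $\{\Phi\le\Phi(x_0)\}$. Then, for all $N\ge0$,
$$\Xi_N\le4\,\Xi_0\exp\Bigl(-\frac N{64}\min\Bigl\{\gamma,\frac{\eta\mu}{M\gamma}\Bigr\}\Bigr).$$

*Proof.* Put $\varrho=\frac1{16}\min\{\gamma,\eta\mu/(M\gamma)\}$. By (18) and quadratic growth, $-S_t\le2\sqrt{MK_t\Xi_t/(\eta\mu)}$. Young's inequality gives
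$$-\varrho\gamma S_t\le\tfrac\varrho2\Xi_t+\tfrac\gamma8K_t.\tag{20}$$
Define
$$U_t=(1+\varrho)\Xi_t+(1-4\varrho)K_t+\varrho S_t.$$
By (20), $U_t\ge\Xi_t/2$.

Let $t_0=\lceil18\beta_1/\gamma\rceil\le18/\gamma$. For $t\ge t_0$ we have $b_t=\beta_1$. By (17) and the recursion for $S_t$,
$$U_{t+1}\le\Xi_t+\beta_1K_t+\varrho\beta_1S_t.$$
Consequently,
$$\bigl(1-\tfrac\varrho4\bigr)U_t-U_{t+1}\ge\tfrac\varrho2\Xi_t+\bigl(\gamma-\tfrac{17}4\varrho\bigr)K_t+\varrho\bigl(\gamma-\tfrac\varrho4\bigr)S_t\ge0,$$
where the last inequality uses (20).

Summing (17) gives $\gamma\sum_tK_t\le\Xi_0$. Thus $S_{t_0}\le4\Xi_0/\gamma$ and $U_{t_0}\le\frac32\Xi_0$. It follows that $\Xi_N\le3e^{-\varrho(N-t_0)/4}\Xi_0$. This also holds for $N<t_0$, because $\Xi_N\le\Xi_0$. Finally, $3e^{\varrho t_0/4}\le3e^{18/64}<4$. ∎

**Remark 3.** With $\eta=\varepsilon/(2L)$ and $\gamma=\sqrt{\eta\mu/M}$, accuracy $\tau\le\Xi_0/2$ is reached in
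$$O\Bigl(\sqrt{\frac M\varepsilon\cdot\frac L\mu}\,\log\frac{\Xi_0}\tau\Bigr)$$
iterations. Both condition numbers appear under the square root. The admissible range of $\eta$ does not depend on $\mu$, unlike the step-size range in the relaxed PL theorem of [7].

## 5 Application to the Lasso and TV restoration

Let $f(x)=\frac12\|Qx-y\|^2$. Let $h$ be an $\ell_1$ penalty, an anisotropic total variation penalty, the indicator of a polyhedron, or a sum of these, and assume $X^*\ne\emptyset$. Then $\Phi$ is convex and piecewise quadratic. Li's error bound [20] gives a constant $\kappa$ such that
$$\operatorname{dist}(x,X^*)\le\kappa\Bigl(\Phi(x)-\Phi^*+\sqrt{\Phi(x)-\Phi^*}\Bigr).$$
Treating the cases $\Phi-\Phi^*\le1$ and $\Phi-\Phi^*>1$ separately shows that $\Phi$ has $\mu$-growth, for some $\mu>0$, on each set $\{\operatorname{dist}(\cdot,X^*)\le r\}$. Corollary 1(ii) therefore applies to the Lasso, anisotropic TV restoration, and box-constrained least squares. It needs no injectivity of $Q$, uniqueness of the solution, or strict complementarity.

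If $Q$ is injective, one may take $\mu=\lambda_{\min}(Q^\top Q)$ for every convex $h$. This covers isotropic TV denoising and semidefinite constraints. For $\ell_1$-regularized logistic regression, the sublevel sets are bounded, so Theorem 3 applies.

## 6 Conclusion

Momentum built from gradients alone can accelerate a proximal method. For quadratic losses with quadratic growth and a slowly varying metric, a warm-up schedule and a suitable $\beta_1$ suffice. The limiting step-size threshold is exactly $\eta L/\varepsilon=2$. For general smooth convex losses, a Nesterov correction gives acceleration with no slow-variation hypothesis.

The results concern exact gradients and a base step $\eta$ of order $\varepsilon/L$. They do not show that coordinatewise adaptation improves on Euclidean accelerated methods. It remains open whether the additional term in Corollary 1(i) can be removed.
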